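# Existence of Pure Nash Equilibrium for Gaussian Process Games: A Threshold at Two Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process methods for black-box games place independent priors on the agents' utilities and search for a pure Nash equilibrium. We ask whether a game drawn from such a prior has one. For Matérn priors of smoothness $\nu$, the answer changes at $\nu=2$, for any number of agents and any action dimensions. On a torus, the grid with $m$ points per axis always has one equilibrium in expectation. Yet for $\nu<2$ it has an equilibrium with probability only $\Theta(1/\log m)$. The continuous game then has an $\epsilon$-equilibrium with probability $\Theta(1/\log(1/\epsilon))$, and almost surely has no exact one. For $\nu>2$ these probabilities stay bounded away from zero. On a box, boundary equilibria produce a second threshold at $\nu=1$. The value $\nu=2$ itself is left open.

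## 1 Introduction

The utilities of a black-box game can be evaluated but not inspected, and they are commonly modeled as Gaussian processes (GPs). Han, Zhang and Chen (2024) made this model the basis of a regret analysis. They draw the utilities independently from a common GP prior and charge each queried profile the total gain available from unilateral deviations. Their guarantees concern a discretization that contains a profile of zero loss, that is, a pure Nash equilibrium (NE). They propose to reach continuous games through dense discretizations.

The prior and the existence of a pure NE are two hypotheses about the same random game, and it is not clear that they are compatible. Nash's theorem supplies only a mixed equilibrium, and GP sample paths need not be concave. *Does a game drawn from the prior have the equilibrium that the algorithm is looking for?* We answer this question in the following setting.

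**Assumption 1.** There are $n\ge2$ agents. Their utilities are independent centered GPs with a common Matérn kernel of smoothness $\nu>0$.

**Our Results and Implications.** The probability that a pure NE exists is as follows.

| Action space | $\nu\le1$ | $1<\nu<2$ | $\nu>2$ |
|---|---|---|---|
| Torus, grid with $m$ points per axis | $\Theta(1/\log m)$ | $\Theta(1/\log m)$ | $\Theta(1)$ |
| Torus | $0$ | $0$ | positive |
| Box, interior NE | $0$ | $0$ | positive |
| Box, any NE | $0$ | positive | positive |

The three usual choices $\nu=1/2,\,3/2,\,5/2$ fall in three different regimes. Continuously differentiable utilities are not enough for an interior equilibrium. When no pure NE exists, every algorithm has linear regret, even one that knows the utilities.

The expected number of grid equilibria is exactly one, so a first-moment bound cannot prove nonexistence. We show instead that a rough prior contains small matching-pennies games at every scale. Switching one on deletes nearby equilibria and creates none. A slight increase in their frequency then removes all equilibria at a vanishing cost in relative entropy.

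## 2 Related Work

### 2.1 Gaussian process games and random games

Al-Dujaili et al. (2018), Picheny et al. (2019) and Han et al. (2024) use GPs to search for equilibria. We know of no earlier result on the probability that such a prior produces one.

For independent payoff entries, the number of pure NE is asymptotically Poisson with mean one, so the existence probability tends to $1-1/e$ (Goldberg et al., 1968; Dresher, 1970; Powers, 1990). Rinott and Scarsini (2000) and Pradelski and Tarbush (2025) allow correlation between agents at the same profile. Here the correlation is between profiles. It keeps the mean at one but can send the existence probability to zero. Le Breton (1987) studied generic nonexistence in continuous games, which does not determine probabilities under a given prior.

### 2.2 Other probabilistic results

The behavior of a single rough path near its maximum is studied by Molchan (1999), Grill et al. (2018) and Mönch (2026). Cheng and Ginos (2026) count local maxima of Matérn processes on grids. Our Lemma 1 must control near-maximizers over a whole ball of opponents' actions, with no logarithmic loss.

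Our nonexistence theorem resembles polarity of points in the critical dimension (Talagrand, 1998; Dalang et al., 2017; Hakiki et al., 2026). Those results do not apply here, because best responses are not Gaussian. The logarithmic rate is that of critical percolation on trees and of projections of random Cantor sets (Lyons, 1992; Peres and Solomyak, 2002).

We borrow four ideas: Talagrand's search for good scales at every point, Minty's (1962) parametrization of monotone sets, Bernoulli decompositions of random variables (Aizenman et al., 2009), and the spreading of a perturbation over many scales in Mermin–Wagner arguments (Pfister, 1981).

## 3 Preliminaries and Problem Setup

Agent $i$ chooses $x_i\in\mathcal X_i$. In the *box model* $\mathcal X_i=[0,1]^{d_i}$, and in the *torus model* $\mathcal X_i=(\mathbb R/\mathbb Z)^{d_i}$. Put $d=\sum_i d_i$. Each utility $u_i$ is a stationary field on $\mathbb R^d$ with covariance

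$$k(h)=\int S(\omega)e^{2\pi \mathrm i\,\omega\cdot h}\,\mu(d\omega),\qquad S(\omega)=\sigma_0^2\,(1+\omega^\top\Sigma\,\omega)^{-\nu-d/2}.$$

Here $\sigma_0>0$ and $\Sigma$ is positive definite. In the box model $\mu$ is Lebesgue measure, which gives the usual Matérn kernel. In the torus model $\mu$ is counting measure on $\mathbb Z^d$, which gives its periodization.

The loss of Han et al. is

$$f(x)=\sum_i\Big[\max_{x_i'\in\mathcal X_i}u_i(x_i',x_{-i})-u_i(x)\Big],\qquad f^*=\min f .$$

A pure NE exists exactly when $f^*=0$. An $\epsilon$-NE is a profile at which every summand is at most $\epsilon$. For a fixed $\rho\in(0,1/4]$ we also use the *local gain*

$$\Delta_i(x)=\max_{|h|\le\rho}u_i(x_i+h,x_{-i})-u_i(x).$$

On the torus, $N_m$ is the number of pure NE of the finite game in which all coordinates are restricted to multiples of $1/m$.

**Example 1.** Let two agents each choose one of $m$ equally spaced points on a circle. Ties have probability zero, so by stationarity a given action is the best response with probability $1/m$. By independence, each of the $m^2$ profiles is an NE with probability $m^{-2}$. The same count gives $\mathbb E N_m=1$ for all $n$, $d_i$ and $\nu$.

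Balls $B(x,r)$ are closed and Euclidean. Constants $c,C>0$ depend only on the prior, the dimensions and $\rho$, unless indicated otherwise. We use four standard facts (see Bogachev, 1998, for F2 and F3).

- **F1.** Sample paths are locally $C^{\nu'}$, with integrable norm, for every $\nu'<\nu$.
- **F2.** The Cameron–Martin space $\mathcal H$ has squared norm $\int|\hat g|^2S^{-1}d\mu$, equivalent to that of the Sobolev space $H^{\nu+d/2}$. For $g\in\mathcal H$, the Gaussian variable $\langle u,g\rangle$ has variance $\|g\|_{\mathcal H}^2$ and covariance $g(x)$ with $u(x)$. The law of $u+g$ has density $\exp(\langle u,g\rangle-\|g\|_{\mathcal H}^2/2)$ with respect to that of $u$.
- **F3.** A centered Gaussian measure on a separable Banach space gives positive mass to every neighborhood of every Cameron–Martin element.
- **F4.** A continuous Gaussian process on a compact metric space whose increments all have positive variance almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6).

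## 4 Constructions

Throughout this section $0<\nu<2$.

### 4.1 A Local Matching-Pennies Game

Put $R=\sqrt{3d+3}$. Take smooth functions with values in $[0,1]$ as follows:

- $\chi_0$, on each $\mathbb R^{d_i}$, is supported in $B(0,1/4)$ and has $\chi_0(0)=1$;
- $\chi_1$ equals $1$ on $[0,\infty)$ and $0$ on $(-\infty,-1/2]$;
- $\chi_2$ equals $1$ on $[0,R^2-3]$ and $0$ on $[R^2-2,\infty)$.

For $i=1,2$, fix a unit vector $e_i\in\mathbb R^{d_i}$ and write $t_i=x_i\cdot e_i$. Define

$$\begin{aligned}\psi_1&=\chi_0(x_1-e_1)\chi_1(t_2)+\chi_0(x_1+e_1)\chi_1(-t_2),\\ \psi_2&=\chi_0(x_2-e_2)\chi_1(-t_1)+\chi_0(x_2+e_2)\chi_1(t_1),\end{aligned}$$

and $\psi_i=\chi_0(x_i)$ for $i\ge3$. The *gadget* is the game $\phi=(\phi_1,\dots,\phi_n)$ with $\phi_i(x)=\psi_i(x)\chi_2(|x_{-i}|^2)$. Each $\phi_i$ takes values in $[0,1]$ and is supported in $B(0,R)$. Agent 1 wants the signs of $t_1,t_2$ to agree, and agent 2 wants them to differ.

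### 4.2 Locating the Gadget in the Prior

Fix an integer $J>4R$ and a large multiple $M$ of $J$. For $1\le k\le K$ let $r_k=M^{-k}$. The *level-$k$ cubes* are the sets $r_k(l+[0,1)^d)\subset[0,1)^d$ with $l\in\mathbb Z^d$. Such a cube is *selected* if $l\in J\mathbb Z^d$. For a selected level-$k$ cube $Q$ with center $x_Q$, put

$$B_Q=B(x_Q,Rr_k)\supset Q,\qquad g_Q=r_k^\nu\,\phi\big((\cdot-x_Q)/r_k\big).$$

In the torus model $g_Q$ is periodized. Appendix A.1 gives $\sigma>0$, independent of $K$, such that

$$u=v+\sigma\sum_Q\xi_Qg_Q,\tag{1}$$

where $u=(u_1,\dots,u_n)$ and the $\xi_Q$ are independent standard normals, independent of $v$.

Fix a large $L$ with $H:=\sigma L\ge4$. Define

$$b_Q=\mathbf 1\{\xi_Q\in[L/2,3L/2)\},\qquad\eta_Q=\xi_Q-Lb_Q,\qquad w=v+\sigma\sum_Q\eta_Qg_Q .$$

Given $(v,\eta)$, the bits $b_Q$ are independent. If $\eta_Q\in[-L/2,L/2)$, the conditional probability that $b_Q=1$ is

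$$p_Q=\big(1+e^{L\eta_Q+L^2/2}\big)^{-1}\in\big[(1+e^{L^2})^{-1},\,1/2\big].\tag{2}$$

For any bit vector $\beta$, let $u^\beta=w+H\sum_Q\beta_Qg_Q$, so that $u=u^b$. Let $\mathcal N(\beta)$ be the set of $x\in[0,1)^d$ at which all local gains in the game $u^\beta$ are at most $r_K^\nu$.

We measure the second differences of a game $F$ near a level-$k$ cube by

$$[F]_Q=r_k^{-\nu}\max_i\sup_{x,x'\in B_Q}|F_i(x')+F_i(2x-x')-2F_i(x)|.$$

A selected cube is *good* if $\eta_Q\in[-L/2,L/2)$ and $[w]_Q\le H/4$, and *bad* otherwise. Goodness depends only on $(v,\eta)$.

### 4.3 Adaptive Thinning of the Equilibrium Set

Let $\theta=J^{-d}/4$, $K'=\lceil\theta K\rceil$ and $\pi_j=(1-j/K')^2$. Put $\lambda_j=1-\pi_{j+1}/\pi_j$ for $0\le j<K'$, and $\lambda_j=0$ for $j\ge K'$. Then

$$\lambda_{K'-1}=1,\qquad \lambda_j^2\prod_{l<j}(1-\lambda_l)\le 4/K'^2\quad\text{for all }j,\tag{3}$$

because for $j<K'$ the product equals $\pi_j$ and $\lambda_j\le 2/(K'-j)$.

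The *rank* of a good cube is the number of good cubes that strictly contain it. Give each good cube $Q$ a fresh independent coin $s_Q\sim\mathrm{Bernoulli}(\lambda_{\mathrm{rank}(Q)})$. Write $\beta^{<k}$ for $\beta$ with the bits of all good cubes of level at least $k$ set to zero.

We build a new bit vector $b'$, equal to $b$ on bad cubes. For $k=1,\dots,K$:

1. Call a good level-$k$ cube *active* if it meets $\mathcal N((b')^{<k})$.
2. Set $b'_Q=\max(b_Q,s_Q)$ on active cubes, and $b'_Q=b_Q$ on the other good level-$k$ cubes.

## 5 Theoretical Results

Assumption 1 holds throughout, and the four lemmas assume $0<\nu<2$. The first shows that a bounded expected number of cubes contain a near-equilibrium at each scale.

**Lemma 1.** For every $s\ge1$ and every cube $Q$ of side $r$,
$$\mathbb P\big[\exists x\in Q:\ \max_i\Delta_i(x)\le sr^\nu\big]\le C_s\,r^d .$$

The next two show that good gadgets only delete equilibria, and that every candidate is exposed to many of them.

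**Lemma 2.** The following hold if $M$ is large enough. If $Q$ is good and $\beta_Q=1$, then $\mathcal N(\beta)\cap Q=\emptyset$. Changing the bit of a good cube from $0$ to $1$ can only shrink $\mathcal N(\beta)$.

**Lemma 3.** For such $M$, one can choose $L$ independently of $K$ so that, with probability at least $1-Ce^{-cK}$, every point of $\mathcal N(b)$ lies in at least $K'$ good cubes.

These lemmas give the main estimate, which excludes even local equilibria.

**Theorem 1.** Let $0<\nu<2$. In either model, for $0<\epsilon\le1/2$,
$$\mathbb P\big[\exists x\in[0,1)^d:\ \max_i\Delta_i(x)\le\epsilon\big]\le \frac{C}{\log(1/\epsilon)} .$$

The matching lower bound comes from a two-point estimate.

**Lemma 4.** On the torus grid, let $P_i(x)$ be the probability that $x_i$ is agent $i$'s best response to $x_{-i}$, given that $0$ is her best response to $0$. If $x_{-i}\ne0$, then $P_i(x)\le C(m|x_{-i}|_\infty)^{-d_i}$, with distance measured on the torus.

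**Theorem 2 (torus).**

(a) If $0<\nu<2$, then for $m\ge2$ and $0<\epsilon\le1/2$,
$$\frac{c}{\log m}\le\mathbb P[N_m\ge1]\le\frac{C}{\log m},\qquad \frac{c}{\log(1/\epsilon)}\le\mathbb P[f^*\le\epsilon]\le\frac{C}{\log(1/\epsilon)} .$$
In particular, almost surely there is no pure NE.

(b) If $\nu>2$, then $\mathbb P[f^*=0]>0$ and $\inf_m\mathbb P[N_m\ge1]>0$.

**Remark 1.** An $\epsilon$-NE exists if $f^*\le\epsilon$ and only if $f^*\le n\epsilon$, so its probability has the same order. Since $\mathbb EN_m=1$, part (a) also gives $\mathbb E[N_m\mid N_m\ge1]=\Theta(\log m)$.

**Theorem 3 (box).**

(a) If $\nu\le1$, almost surely there is no pure NE.

(b) If $1<\nu<2$, a pure NE exists with positive probability. Almost surely, in every pure NE at least $n-1$ agents play a vertex of their action box.

(c) If $\nu>2$, an interior pure NE exists with positive probability.

Any queries $x^1,\dots,x^T$ satisfy $\sum_tf(x^t)\ge Tf^*$, which gives the consequence for learning.

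**Corollary 1.** On the torus with $\nu<2$, and on the box with $\nu\le1$, every algorithm almost surely has $\liminf_T T^{-1}\sum_{t\le T}f(x^t)>0$. In the torus case, for $0\le\alpha<1$ and $T\ge2$,
$$\mathbb P\Big[\sum_{t\le T}f(x^t)\le T^\alpha\Big]\le\frac{C}{(1-\alpha)\log T}.$$

**Remark 2.** This does not contradict guarantees that assume an equilibrium exists. It measures how restrictive that assumption is under the prior.

## 6 Conclusions

Independent Matérn priors support interior pure equilibria when $\nu>2$ and almost surely do not when $\nu<2$. Below the threshold, refining a torus grid loses its equilibria at an exactly logarithmic rate. A regret analysis for such priors should therefore compare against $f^*$ or allow mixed strategies.

We have not settled $\nu=2$. There all coarser scales contribute equally to the curvature, and the sums in our proofs diverge. Correlated utilities are another open direction, since identical utilities always have a pure NE.

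## References

- Aizenman, Germinet, Klein, Warzel (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* 143.
- Al-Dujaili, Hemberg, O'Reilly (2018). Approximating Nash equilibria for black-box games. arXiv:1804.10586.
- Bogachev (1998). *Gaussian Measures*. AMS.
- Cheng, Ginos (2026). Local maxima of discrete Gaussian processes. arXiv:2610.27687.
- Dalang, Mueller, Xiao (2017). Polarity of points for Gaussian random fields. *Ann. Probab.* 45.
- Dresher (1970). Probability of a pure equilibrium point in $n$-person games. *J. Combin. Theory* 8.
- Goldberg, Goldman, Newman (1968). The probability of an equilibrium point. *J. Res. Nat. Bur. Standards* 72B.
- Grill, Valko, Munos (2018). Optimistic optimization of a Brownian. *NeurIPS*.
- Hakiki, Lee, Xiao (2026). Polarity of points for Gaussian random fields in critical dimension. arXiv:2604.08129.
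- Han, Zhang, Chen (2024). No-regret learning of Nash equilibrium for black-box games via Gaussian processes. *UAI*. arXiv:2405.08318.
- Kim, Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Le Breton (1987). On the generic nonexistence of pure strategy Nash equilibria in continuous games. *J. Econom. Theory* 43.
- Lyons (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* 20.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Molchan (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* 205.
- Mönch (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.
- Peres, Solomyak (2002). How likely is Buffon's needle to fall near a planar Cantor set? *Pacific J. Math.* 204.
- Pfister (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79.
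- Picheny, Binois, Habbal (2019). A Bayesian optimization approach to find Nash equilibria. *J. Global Optim.* 73.
- Powers (1990). Limiting distributions of the number of pure strategy Nash equilibria in $N$-person games. *Internat. J. Game Theory* 19.
- Pradelski, Tarbush (2025). On the existence of pure epsilon-equilibria. arXiv:2502.07585.
- Rinott, Scarsini (2000). On the number of pure strategy Nash equilibria in random games. *Games Econom. Behav.* 33.
- Talagrand (1998). Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Related Fields* 112.

# Supplementary Material

## A Proofs

### A.1 Proof of the decomposition (1)

Let $s=\nu+d/2$. For coefficients $t_Q$, let $G_k=\sum t_Qg_Q$, summed over level $k$, and let $t^{(k)}$ be its coefficient vector. Supports within a level are disjoint. Hence $\|G_k\|_{H^e}\le Cr_k^{s-e}|t^{(k)}|$ for integers $0\le e\le s+2$, and for the intermediate real $e$ by interpolation. For $l\ge k$,

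$$|\langle G_k,G_l\rangle_{H^s}|\le\|G_k\|_{H^{s+1/2}}\|G_l\|_{H^{s-1/2}}\le CM^{-(l-k)/2}|t^{(k)}|\,|t^{(l)}|.$$

So the Gram matrix $\mathbf G$ of the $g_Q$ in $\mathcal H^n$ satisfies $\sigma^2\mathbf G\preceq I$ for a constant $\sigma>0$.

Set $\xi_Q=\sigma\langle u,g_Q\rangle+\gamma_Q$, where $\gamma\sim N(0,I-\sigma^2\mathbf G)$ is independent of $u$. Then $\xi$ is standard normal and $\mathrm{Cov}(\xi_Q,u(x))=\sigma g_Q(x)$. Thus $v=u-\sigma\sum_Q\xi_Qg_Q$ is independent of $\xi$. ∎

### A.2 Proof of Lemma 1

Fix an agent and write $u=u_i$ and $x=(y,z)\in\mathbb R^a\times\mathbb R^{\bar a}$, where $a=d_i$ and $\bar a=d-a$. For later use we let her actions range over either $G=\mathbb R^a$ (with $\delta=0$) or $G=\delta\mathbb Z^a$. Let $E(r)$ be the event that some $(y,z)\in(G\times\mathbb R^{\bar a})\cap B(0,r)$ satisfies

$$u(y',z)\le u(y,z)+r^\nu\quad\text{for all }y'\in G\text{ with }|y'-y|\le\rho .$$

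For $r>0$ put $W(r)=\sup_{r'\ge r}\mathbb P[E(r')]/r'^a$, which is finite. We prove that

$$W(r)\le C\quad\text{for all }r\ge\delta,\text{ uniformly in }\delta.\tag{4}$$

Lemma 1 follows by applying (4) with $\delta=0$ at radius $\max(\sqrt d,s^{1/\nu})\,r$, and multiplying over the independent agents.

**Step 1: frequency bands.** Write $u=\sum_{j\ge0}u^{(j)}$, where $u^{(0)}$ carries the frequencies $|\omega|\le1$ and $u^{(j)}$ carries $2^{j-1}<|\omega|\le2^j$. The bands are independent. Moreover $\mathrm{Var}\,u^{(j)}(x)$ and $|\mathrm{Cov}(u^{(j)}(x),u(x'))|$ are at most $C2^{-2j\nu}$.

Fix $q\ge2d$ with $q\nu/2>d$ and $d/q<2-\nu$, and set

$$A_j(u;x)=2^{j\nu}\Big(\int|u^{(j)}(x+2^{-j}t)|^q(1+|t|)^{-q\nu/2}dt\Big)^{1/q}.$$

Take a Schwartz function whose Fourier transform equals $1$ on the unit ball. Convolution with its dilation to scale $2^{-j}$ reproduces $u^{(j)}$. Hölder's inequality then gives

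$$|\partial^\alpha u^{(j)}(x+h)|\le C_\alpha2^{j(|\alpha|-\nu)}(1+2^j|h|)^{\nu/2}A_j(u;x).\tag{5}$$

Define the seminorm

$$D_r(u;x)=\inf_{\ell\text{ affine}}\ \sup_h\frac{|u(x+h)-\ell(h)|}{r^\nu(1+|h|/r)^2}.$$

For bands with $2^jr\ge1$, apply (5) with $\alpha=0$. For the other bands, subtract the first-order Taylor polynomial at $x$. By (5), the remainder is at most $C2^{-j\nu}(2^j|h|)^2A_j$ for every $h$. Therefore

$$D_r(u;x)\le C\sum_j\tau(2^jr)A_j(u;x),\qquad\tau(t)=\min(t^{2-\nu},t^{-\nu/2}).\tag{6}$$

**Step 2: moments on $E(r)$.** Let $\xi$ be centered and jointly Gaussian with $u$. Suppose $\mathrm{Var}\,\xi\le C$ and $\sup_x|\mathrm{Cov}(\xi,u(x))|\le Cs^\nu$ for some $s\ge r$. We claim that

$$\mathbb E[|\xi|^q;E(r)]\le CW(r)s^a.\tag{7}$$

By rescaling, adding independent Gaussian noise and using Jensen's inequality, we may assume $\mathrm{Var}\,\xi=1$. Let $\xi'$ be an independent standard normal, and put

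$$u'=u+(\xi'-\xi)\,\mathrm{Cov}(\xi,u(\cdot)).$$

Then $u'$ has the law of $u$ and is independent of $\xi$. If $u\in E(r)$ and $|\xi'|\le1$, then $u'\in E(s')$ with $s'=C(1+|\xi|)^{1/\nu}s$. Conditioning on $\xi$ gives

$$\mathbb P[|\xi'|\le1]\ \mathbb E[|\xi|^q;E(r)]\le W(r)\,\mathbb E[|\xi|^qs'^a],$$

which proves (7).

Apply (7) to the values of $2^{j\nu}u^{(j)}$, with $s=\max(r,2^{-j})$. This yields

$$\mathbb E[A_j^q;E(r)]\le CW(r)\,r^a\max\big(1,(2^jr)^{-a}\big).$$

Since $a/q<2-\nu$, Minkowski's inequality in (6) gives

$$\mathbb E[D_r(u;0)^q;E(r)]\le CW(r)r^a.\tag{8}$$

**Step 3: counting peaks.** Let $\delta\le r\le1/10$, $\Gamma\ge1$ and $\Gamma'=14\Gamma+2$. Call $x=(y,z)\in G\times\mathbb R^{\bar a}$ a *peak with slope $p$* of a function $F$ if:

- (P1) $F(y',z)\le F(x)+r^\nu$ for $y'\in G$ with $|y'-y|\le\rho$;
- (P2) $F(y',z)\le F(x)-(12\Gamma+1)r^\nu$ for $y'\in G$ with $4r\le|y'-y|\le\rho$;
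- (P3) $F(y,z+h)\ge F(x)+p\cdot h-12\Gamma r^\nu-\Gamma'r^{\nu-2}|h|^2$ for all $h$.

Take peaks $x,x'$ with slopes $p,p'$ and $|y-y'|\le\rho$. Let $\vartheta=1$ if $|y-y'|<4r$, and $\vartheta=-(12\Gamma+1)$ otherwise. Then

$$F(x')+\vartheta r^\nu\ge F(y,z')\ge F(x)+p\cdot(z'-z)-12\Gamma r^\nu-\Gamma'r^{\nu-2}|z'-z|^2.$$

Adding the symmetric inequality gives

$$(p'-p)\cdot(z'-z)\ge-2(12\Gamma+\vartheta)r^\nu-2\Gamma'r^{\nu-2}|z'-z|^2.$$

Put $\zeta=z+r^{2-\nu}p/(8\Gamma')$, and define $\zeta'$ likewise. Expanding the square,

$$|\zeta-\zeta'|^2\ge\tfrac12|z-z'|^2-\frac{(12\Gamma+\vartheta)r^2}{2\Gamma'}.$$

If $|\zeta-\zeta'|^2<r^2/(2\Gamma')$, this forces $|y-y'|<4r$ and then $|z-z'|\le r$.

Partition the range of $y$ into cells of diameter $\rho$, and the range of $\zeta$ into cells of diameter $r/(2\sqrt{\Gamma'})$. It follows that the peaks in $[-L',L']^d$ with $|p|\le P$ are covered by $C_\Gamma L'^a((L'+P)/r)^{\bar a}$ balls of radius $5r$, for $L'\ge1$.

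Give $G\times\mathbb R^{\bar a}$ its Haar measure of density one. Since $r\ge\delta$, the $r$-neighborhood of these peaks has measure at most $C_\Gamma L'^a(L'+P)^{\bar a}r^a$. Take $F=u$, take expectations and use stationarity. Letting $L'\to\infty$ and then $P\to\infty$ gives

$$\mathbb P[u\text{ has a peak in }B(0,r)]\le C_\Gamma r^a.\tag{9}$$

**Step 4: creating a peak.** Let $g=r^\nu\chi(\cdot/r)$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $B(0,2)$ and is supported in $B(0,3)$. Periodize $g$ in the torus model. The other copies stay outside $B(0,\rho+r)$. We have $\|g\|_{\mathcal H}\le C$, so (7) applies to $\langle u,g\rangle$ with $s=r$.

Suppose $x$ witnesses $E(r)$ and $D_r(u;0)<\Gamma$. Then for some $p$ and all $h$,

$$u(y,z+h)\ge u(x)+p\cdot h-12\Gamma r^\nu-2\Gamma r^{\nu-2}|h|^2 .$$

Also $g(y,z+h)\ge g(x)-r^{\nu-2}|h|^2$. Hence $x$ is a peak of $u+(12\Gamma+2)g$. By F2 and (9),

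$$\mathbb P\big[E(r),\ D_r(u;0)<\Gamma,\ |\langle u,g\rangle|\le\Gamma\big]\le C_\Gamma r^a .$$

By (7), (8) and Markov's inequality, the rest of $E(r)$ has probability at most $C\Gamma^{-q}W(r)r^a$. Choose $\Gamma$ with $C\Gamma^{-q}\le1/2$. Then $\mathbb P[E(r)]/r^a\le C+W(r)/2$, and this is trivial for $r>1/10$. Since $W$ is nonincreasing, taking the supremum over larger radii gives $W(r)\le C+W(r)/2$. This proves (4). ∎

### A.3 Proof of Lemma 2

We first check the following property of the gadget.

> At every $x\in B(0,R)$, some agent $i$ has $\phi_i(x)=0$ and a unilateral deviation $x'\in B(0,R)$ with $\phi_i(x')=1$.

If $\psi_1$ and $\psi_2$ were both positive, then $|t_1|,|t_2|\ge3/4$, and the two signs would have to be both equal and opposite. So $\psi_1\psi_2=0$.

If $|x|^2\le R^2-3$, choose $i\in\{1,2\}$ with $\psi_i(x)=0$. Otherwise $|x|^2>3n$, and we choose $i$ with $|x_i|^2>3$. In both cases $\psi_i(x)=0$ and $|x_{-i}|^2\le R^2-3$. Agent $i$ then reaches $\phi_i=1$ at one of $\pm e_i$ if $i\le2$, and at $0$ if $i\ge3$.

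Now let $Q$ be selected, of level $k$. The other level-$k$ gadgets vanish on $B(x_Q,3Rr_k)$. The gadgets of a finer level $l$ sum to at most $r_l^\nu$. Those of a coarser level $l$ have second derivatives at most $Cr_l^{\nu-2}$. So for every $\beta$,

$$\Big[\sum_{Q'\ne Q}\beta_{Q'}g_{Q'}\Big]_Q\le C(M^{-\nu}+M^{\nu-2})\le\frac18\tag{10}$$

once $M$ is large. We also require $2R/M\le\rho$.

Suppose $Q$ is good, $\beta_Q=1$ and $x\in B_Q$. Take $i$ and $x'$ from the rescaled gadget property. Since $g_Q\ge0$,

$$u_i^\beta(x')+u_i^\beta(2x-x')-2u_i^\beta(x)\ge\big(1-\tfrac14-\tfrac18\big)Hr_k^\nu .$$

Both $x'$ and $2x-x'$ are deviations by agent $i$ of length at most $\rho$. One of them gains at least $5Hr_k^\nu/16>r_K^\nu$. Thus $\mathcal N(\beta)$ avoids $B_Q$, and on the torus it also avoids the periodic copies of $B_Q$.

Consequently $g_Q(x)=0$ at every $x\in\mathcal N(\beta)$. Switching $\beta_Q$ to $0$ leaves the utilities at $x$ unchanged and can only lower them elsewhere. So $x$ stays in $\mathcal N$, which is the second assertion. ∎

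### A.4 Proof of Lemma 3

If $|\xi_Q|<L/2$ and $[u]_Q\le H/8$, then $b_Q=0$, and (10) shows that $Q$ is good.

Fix a level-$K$ cube and a point $x$ in it. Let $Q_k$ be the level-$k$ cube containing $x$, and put

$$Z_k=|\xi_{Q_k}|+\sum_iD_{r_k}(u_i;x),$$

omitting the first term if $Q_k$ is not selected. Since $[u]_{Q_k}\le C\max_iD_{r_k}(u_i;x)$, a bad cube $Q_k$ has $Z_k\ge cL$.

By (6), $\sum_kD_{r_k}(u_i;x)\le\sum_j\tau_jA_j(u_i;x)$ for weights with $\tau_j\le C$ and $\sum_j\tau_j\le CK$. The variables $A_j(u_i;x)$ are independent. Their $L^t$ norms are at most $C\sqrt t$ for $t\ge q$, so $\mathbb Ee^{A_j}\le C$. By Jensen's inequality, $\mathbb Ee^{tA_j}\le C^t$ for $t\in[0,1]$. Separating the $\xi$ terms by Cauchy–Schwarz, we obtain

$$\mathbb E\exp\Big(c\sum_kZ_k\Big)\le e^{CK},$$

with constants independent of $L$. So more than $\theta K$ of the $Q_k$ are bad with probability at most $e^{CK-cL\theta K}$. For large $L$, the union bound over all $M^{dK}$ level-$K$ cubes is at most $e^{-K}$.

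For a uniformly chosen level-$K$ cube, the base-$M$ digits of its index are independent. Hence the $Q_k$ are selected independently, each with probability $J^{-d}=4\theta$. By Hoeffding's inequality, at most a fraction $e^{-cK}$ of the level-$K$ cubes lie in fewer than $2\theta K$ selected cubes. By Lemma 1, $\mathcal N(b)$ meets one of them with probability at most $Ce^{-cK}$.

Outside these two exceptional events, every point of $\mathcal N(b)$ lies in at least $\theta K$ good cubes, hence in at least $K'$. ∎

### A.5 Proof of Theorem 1

It suffices to show $\mathbb P[\mathcal N(b)\ne\emptyset]\le C/K$, and then to take the largest $K$ with $r_K^\nu\ge\epsilon$. The theorem is trivial if there is no such $K\ge1$.

**The thinned game has no candidates.** Let $x\in\mathcal N(b')$, and let $Q\ni x$ be good of level $k$. By Lemma 2, $x\in\mathcal N((b')^{<k})$ and $b_Q'=0$. So $Q$ is active and $s_Q=0$.

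Since $\lambda_{K'-1}=1$, the point $x$ lies in fewer than $K'$ good cubes. Also $x\in\mathcal N(b)$ by Lemma 2. Lemma 3 now gives

$$\mathbb P[\mathcal N(b')\neq\emptyset]\le Ce^{-cK}.\tag{11}$$

**The thinning has small relative entropy.** Let $\mathcal F$ consist of $v$, $\eta$ and the bits of the bad cubes. Let $\mathsf P$ and $\mathsf P'$ be the laws of $(\mathcal F,b)$ and $(\mathcal F,b')$. Write $\lambda_Q=\lambda_{\mathrm{rank}(Q)}$.

Given $\mathcal F$ and the earlier levels of $b'$, the good level-$k$ bits of $b'$ are independent. Their parameters are $p_Q+\lambda_Q(1-p_Q)$ on active cubes and $p_Q$ elsewhere. The divergence of $\mathrm{Bernoulli}(p')$ from $\mathrm{Bernoulli}(p)$ is at most $(p'-p)^2/(p(1-p))$. The chain rule and (2) therefore give

$$\mathrm{KL}(\mathsf P'\|\mathsf P)\le C\sum_Q\mathbb E[\lambda_Q^2;\ Q\text{ active}].$$

Suppose $Q$ is active of level $k$, and take $x\in Q\cap\mathcal N((b')^{<k})$. There are two consequences.

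1. By the argument above, $s_{Q'}=0$ for every good cube $Q'$ strictly containing $Q$.
2. By Lemma 2, $x\in\mathcal N(b^{<k})$. The games $u^{b^{<k}}$ and $u$ differ by at most $H\sum_{l\ge k}r_l^\nu$ everywhere. So the original game satisfies the event $E_Q=\{\exists x\in Q:\max_i\Delta_i(x)\le Cr_k^\nu\}$.

The event $E_Q$ is determined by $(\mathcal F,b)$, and given $(\mathcal F,b)$ the coins are independent with parameters $\lambda_{Q'}$. By (3) and Lemma 1,

$$\mathbb E[\lambda_Q^2;\ Q\text{ active}]\le\frac4{K'^2}\,\mathbb P[E_Q]\le\frac{Cr_k^d}{K^2}.$$

There are $K$ levels, and level $k$ has $r_k^{-d}$ cubes. Hence $\mathrm{KL}(\mathsf P'\|\mathsf P)\le C/K$.

For any event $A$,

$$\big(\sqrt{\mathsf P(A)}-\sqrt{\mathsf P'(A)}\big)^2\le\int\big(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'}\big)^2\le\mathrm{KL}(\mathsf P'\|\mathsf P).$$

Taking $A=\{\mathcal N\ne\emptyset\}$ and using (11) gives $\mathbb P[\mathcal N(b)\ne\emptyset]\le C/K$. ∎

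### A.6 Proof of Lemma 4

Use the notation of A.2 with $\delta=1/m$ and $x=(y,z)$. Put $r=|z|_\infty\in[\delta,1/2]$. Let $U=u(\cdot,0)$ and write

$$u(\cdot,z)=Y+X,\qquad Y=\mathbb E[u(\cdot,z)\mid U].$$

The pair $(U,Y)$ is stationary, and $X$ is stationary and independent of it.

**Step 1: spectra.** For $\omega\in\mathbb Z^a$, put $S_z(\omega)=\sum_{\omega'}S(\omega,\omega')e^{2\pi\mathrm i\omega'\cdot z}$. Then $S_0(\omega)$ is comparable to $(1+|\omega|)^{-2\nu-a}$, and $Y$ is obtained from $U$ by the Fourier multiplier $S_z/S_0$.

Choose a coordinate with $|z_l|=r$. The $N$th derivatives of $S$ are $O((1+|\omega|+|\omega'|)^{-2\nu-d-N})$. Summing by parts $N$ times in $\omega'_l$, and using $|S_z|\le S_0$, gives

$$|S_z(\omega)|\le C_N(1+r|\omega|)^{-N}S_0(\omega).\tag{12}$$

The spectral weights of $X$ satisfy

$$S_0-\frac{|S_z|^2}{S_0}=\min_{t\in\mathbb C}\sum_{\omega'}S(\omega,\omega')\,|e^{2\pi\mathrm i\omega'\cdot z}-t|^2\ge c\,(r^{-1}+|\omega|)^{-2\nu-a}.\tag{13}$$

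To see the inequality, shift $\omega'_l$ by an integer in $[1/(4r),3/(4r)]$. The exponential moves by at least $\sqrt2$, so one of the two squared distances to $t$ is at least $1/2$. Now sum over $|\omega'|\le r^{-1}+|\omega|$.

**Step 2: $Y$ is smooth at scale $r$.** Define

$$\Lambda_y=\max_{2\le|\alpha|\le2a+2}\ \sup_{|h|_\infty\le r/2}r^{|\alpha|-\nu}|\partial^\alpha Y(y+h)|,$$

and define $\Lambda^*$ in the same way with $|h|_\infty\le r$. Split $Y$ into frequency bands on $\mathbb R^a$ as in A.2.

By (12), estimate (7) applies to the values of $2^{j\nu}(1+2^jr)^NY^{(j)}$, with $s=\max(r,2^{-j})$. Take $N=2a+3$. Then (4), (5) for $Y$, and Minkowski's inequality give

$$\mathbb E[(\Lambda^*)^q;E(r)]^{1/q}\le Cr^{a/q}\Big(\sum_{2^jr<1}(2^jr)^{2-\nu-a/q}+\sum_{2^jr\ge1}(2^jr)^{-1}\Big)\le Cr^{a/q}.$$

Let $O_t$ be the event that $t$ maximizes $U$ on the grid. There are at least $c(r/\delta)^a$ grid points $t\in B(0,r/4)$. Their events $O_t$ are almost surely disjoint and contained in $E(r)$, and $\Lambda_{y+t}\le\Lambda^*$. Averaging over $t$ by stationarity,

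$$\mathbb E[(1+\Lambda_y)^{2a};O_0]\le C(\delta/r)^a\,\mathbb E[(1+\Lambda^*)^{2a};E(r)]\le C\delta^a.\tag{14}$$

**Step 3: the second best response is spread out.** Condition on $U$ and translate $y$ to $0$. Let $\ell$ be the first-order Taylor polynomial of $Y$ there. Multiply $Y-\ell$ by a smooth cutoff at scale $r$ that equals $1$ on $I=[-r/4,r/4]^a$ and is supported inside $2I$. Call the periodized result $g$.

By (13), the Cameron–Martin norm of $X$ satisfies

$$\|h\|_X^2\le Cr^{-2\nu-a}\sum_{|\gamma|\le a+2}r^{2|\gamma|}\|\partial^\gamma h\|_{L^2}^2 .$$

Hence $\|r^{|\alpha|}\partial^\alpha g\|_X\le C\Lambda_y$ for $|\alpha|\le a$.

Let $F_t$ be the event that $t$ maximizes $X+\ell$ over the grid points of $t+I$. Put

$$\Phi(t)=\exp\big(\langle X,g(\cdot-t)\rangle_X-\|g\|_X^2/2\big).$$

If our action is a best response, it maximizes $X+g+\ell$ over the grid points of $I$. By the Cameron–Martin formula, this has conditional probability $\mathbb E[\Phi(0);F_0]$. Since $X$ is stationary and $\ell$ is affine, this equals $\mathbb E[\Phi(t);F_t]$ for every grid point $t$.

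The events $F_t$ for grid points $t\in I'=[0,r/4]^a$ are almost surely disjoint, and there are at least $(r/(4\delta))^a$ of them. So the conditional probability is at most $(4\delta/r)^a\,\mathbb E\sup_{I'}\Phi$. The function $\Phi$ is smooth because $g$ is. The fundamental theorem of calculus in each coordinate gives

$$\sup_{I'}\Phi\le C\sum_{\alpha\in\{0,1\}^a}r^{|\alpha|-a}\int_{I'}|\partial^\alpha\Phi| .$$

The ratio $r^{|\alpha|}\partial^\alpha\Phi/\Phi$ is a polynomial of degree at most $a$ in the variables $\langle X,r^{|\gamma|}\partial^\gamma g(\cdot-t)\rangle_X$ with $\gamma\le\alpha$. Under $\Phi(t)\,d\mathbb P$, these are Gaussian with means and variances $O(\Lambda_y^2)$. Thus $\mathbb E\sup_{I'}\Phi\le C(1+\Lambda_y)^{2a}$.

Integrate over $O_0$ using (14), and divide by $\mathbb P[O_0]=\delta^a$. The result is $P_i(x)\le C(\delta/r)^a$. ∎

### A.7 Proof of Theorem 2

**(a)** Stationarity and independence give $\mathbb EN_m^2=\sum_x\prod_iP_i(x)$, summed over the grid. The term $x=0$ equals $1$.

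Group the other $x$ by an integer $l\ge0$ and an agent $j$ such that $2^l\le m|x|_\infty<2^{l+1}$ and $|x_j|_\infty=|x|_\infty$. Within one group:

- Lemma 4 gives $\prod_{i\ne j}P_i(x)\le C2^{-l(d-d_j)}$;
- for each $x_{-j}$, we have $\sum_{x_j}P_j(x)\le1$;
- there are at most $C2^{l(d-d_j)}$ choices of $x_{-j}$.

Each group therefore contributes at most $C$, and $\mathbb EN_m^2\le C\log m$. Since $\mathbb EN_m=1$, Cauchy–Schwarz gives $\mathbb P[N_m\ge1]\ge c/\log m$.

Because $\Delta_i\le f$, Theorem 1 gives the upper bound on $\mathbb P[f^*\le\epsilon]$.

Let $\nu'=\min(\nu,1)/2$. A grid NE has loss at most $C\|u\|_{C^{\nu'}}m^{-\nu'}$. By F1 and Markov's inequality,

$$\mathbb P[N_m\ge1]\le\mathbb P[f^*\le m^{-\nu'/2}]+Cm^{-\nu'/2}.$$

This gives the upper bound for grids. With $m=\lceil\epsilon^{-2/\nu'}\rceil$ it also gives the lower bound on $\mathbb P[f^*\le\epsilon]$ for small $\epsilon$, and monotonicity covers the remaining $\epsilon$.

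**(b)** Let $\bar u_i(x)=\sum_{l\le d_i}\cos\big(2\pi(x_{i,l}-\tfrac12)\big)$ and $I_i=[3/8,5/8]^{d_i}$. By F1 and F3, $u$ lies in any given $C^2$ neighborhood of $\bar u$ with positive probability.

In a small enough neighborhood, each $u_i(\cdot,x_{-i})$ is uniformly strongly concave on $I_i$. Its value at the center also exceeds all values outside the interior of $I_i$ by a fixed margin. Best responses are then unique, continuous and interior to $I_i$. Brouwer's theorem gives an NE $x^*$.

Shift the grid by an independent uniform vector, which does not change the law of $N_m$. For a small constant $\kappa$, the shifted grid has a point $\bar x$ within $\kappa/m$ of $x^*$ with probability at least $c\kappa^d$. Then $|\nabla_{x_i}u_i(\bar x)|\le C\kappa/m$. A deviation of length $t\ge1/m$ within $I_i$ gains at most $C\kappa t/m-ct^2<0$. Deviations outside $I_i$ lose because of the margin. So $\bar x$ is a grid NE. ∎

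### A.8 Proof of Theorem 3

**Faces.** Let $\nu<2$, and consider a face of $[0,1]^d$ on which at least two agents have a free coordinate. On the affine span of this face, those agents' utilities are independent Matérn fields of the same smoothness. An NE in the relative interior of the face has zero local gains in this restricted game, for some $\rho=1/j$. By Theorem 1 this has probability zero for each $j\ge4$. There are finitely many faces, so almost surely at least $n-1$ agents play vertices in every NE.

**(a)** Fix an agent $j$ and vertices for all the others. By F4, her best response is almost surely unique. It is independent of $u_i$ for $i\ne j$. It therefore suffices to show that, for a fixed profile $x$ and a signed coordinate vector $e$, the event

$$A=\{u_i(x+he)\le u_i(x)\text{ for all }h\in[0,1]\}$$

has probability zero.

Let $\varsigma_h$ be the standard deviation of $(u_i(x+he)-u_i(x))/h$. For $\nu\le1$ we have $\int(\omega\cdot e)^2S\,d\omega=\infty$, so Fatou's lemma gives $\varsigma_h\to\infty$ as $h\to0$. The standard normal variables

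$$Z_h=\frac{u_i(x+he)-u_i(x)}{h\,\varsigma_h}$$

have spectral representatives of unit norm that tend to zero pointwise. Hence $Z_h\to0$ weakly in $L^2$, and $\mathbb E[Z_h;A]\to0$. But $\mathbb E[Z_h;A]=-\mathbb E[|Z_h|;A]$, which is bounded away from zero if $\mathbb P[A]>0$. So $\mathbb P[A]=0$.

**(b)** Only existence remains to be shown. For $\nu>1$, F1 and F3 show that with positive probability every $u_i$ is $C^1$-close to $-\sum_lx_{i,l}$ on the box. The origin is then an NE.

**(c)** The Brouwer argument in A.7(b) applies unchanged on the box and gives an interior NE. ∎
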